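# A stretched-exponential lower bound on the number of angles in tomographic phase unwrapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nano-scale 3D phase retrieval, exit waves reveal line integrals of the phase shift only modulo the wavelength. We ask how many angles it takes to overcome this when the object is only known to be bounded. We use the continuum projection model, with $L$ equispaced rotations about one axis and a wavelength $\lambda$ normalized by the radius and contrast of the object. Let $\lambda$ be small and $L\le\exp(\lambda^{-c})$, where $c>0$ is an absolute constant. We show that every 1-Lipschitz profile supported in a cross-section is uniformly within $\lambda^{1/4}$ of a perturbation that leaves all $L$ exit waves exactly unchanged. In particular, an almost empty and an almost full cylinder can give identical measurements for every choice of probes. Conversely, $L$ exit waves determine the mass of each cross-section up to $O(1/(\lambda\log L))$. For perturbations bounded in $L^2$, we prove that the threshold for determining the mass is exactly $\log L\asymp1/\lambda$.

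---

Thick or strongly refracting specimens can delay an x-ray beam by many wavelengths, which makes linearized propagation models inaccurate. Fabian, Haldar, Leahy and Soltanolkotabi [1] therefore reconstruct the object directly from the exponential model. They identify phase wrapping as an ambiguity of this model, mitigate it with total variation (TV) regularization, and obtain good simulated reconstructions from few angles. Their theorem concerns convergence to a stationary point. It leaves open how far recovery from few angles extends beyond piecewise constant objects.

Several works give conditions under which wrapping is harmless. Maretzke [2] notes that it is absent for thin, weakly refracting objects. Ramos et al. [3] find numerically that non-negativity constraints help with moderate wrapping. Beckmann, Bhandari and Krahmer [4] prove injectivity of the modulo Radon transform on compactly supported objects with continuous projections. Fannjiang [5] proves uniqueness on a grid for suitable dense tilt schemes, assuming a bound on differences between neighboring voxels. In the other direction, Ilmavirta and Paternain [6] observe that certain densities on discs are transparent from every angle, but these are neither bounded nor square integrable. We know of no earlier lower bound on the number of angles for bounded objects that is superpolynomial in $1/\lambda$.

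In this work, we show that the number of equispaced angles needed to estimate even the mass of a bounded object from its exit waves lies between $\exp(\lambda^{-c})$ and $\exp(C/\lambda)$ for small $\lambda$. Without wrapping, one projection gives the mass. Below the lower bound, no reconstruction method tolerates uniform departures of size $\lambda^{1/4}$ from a small-TV model. These results are asymptotic and concern the continuum model. Our examples oscillate on very fine scales, so they do not rule out recovery on a fixed voxel grid or under an exact TV bound. The exponent $c$ is small, and we leave its optimal value open.

## 1 Phase wrapping in 3D

### 1.1 From 3D objects to planar slices.

As in [1], the specimen rotates about one axis through the angles $\theta_\ell=\pi\ell/L$, $\ell=1,\dots,L$, with $L\ge2$. Each ray stays in a slice perpendicular to the axis. We therefore work in the plane. Planar examples become 3D examples when extended constantly along a finite cylinder.

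Let $\mathbb D$ be the closed unit disc and $\nu_\theta=(\cos\theta,\sin\theta)$, and write
$$T_\theta f(s)=\int f(s\nu_\theta+t\nu_\theta^\perp)\,dt,\qquad T_\ell=T_{\theta_\ell}.$$
An object is a bounded measurable function $d+ib$ supported in $\mathbb D$, with phase shift $0\le d\le1$ and attenuation $b\ge0$. Its exit waves are
$$g_\ell=\exp\Big(\frac{2\pi i}{\lambda}T_\ell(d+ib)\Big).$$
Thus $\lambda$ is the physical wavelength divided by the product of radius and maximal contrast. The phase along a ray wraps at most $2/\lambda$ times.

### 1.2 From exit waves to ghosts.

A *ghost* is a real $f\in L^2$, supported in $\mathbb D$, such that
$$T_\ell f(s)\in\lambda\mathbb Z\quad\text{for almost every }s\text{ and every }\ell=1,\dots,L.$$
Ghosts form an additive group. Adding one to $d$ preserves all exit waves, and hence all ptychographic measurements.

We measure approximate invisibility from all angles by the *defect*
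$$\Delta_\lambda(f)=\sup_\theta\int\operatorname{dist}\big(T_\theta f(s),\lambda\mathbb Z\big)\,ds .$$
The defect is subadditive, invariant under sign changes and isometries, and at most $\|f\|_1$.

### 1.3 Boundedness challenge.

*Tomography.* Functions with $T_\ell f=0$ for all $\ell$ are the classical ghosts [7, 8]. They have zero mass.

*Voxel shifts.* The ambiguity in [1] adds a whole wavelength of optical path to a single voxel. The bound $0\le d\le1$ excludes it on a fine grid.

*Focusing.* The disc density of [6],
$$G_\circ(p)=\frac{\mathbf 1\{|p|<1/2\}}{\pi\sqrt{1/4-|p|^2}},\qquad T_\theta G_\circ=\mathbf 1_{(-1/2,1/2)},\tag{1.1}$$
has unit mass and integer projections. The jumps of its projections focus on a circle, where it blows up. Truncating it at height $M$ removes mass of order $1/M$. We need an error that is exponentially small in a power of the height.

## 2 Construction via light and heavy atoms

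The main step is the following proposition, proved in Appendix A.

**Proposition 2.1.** *There is an absolute constant $C_0$ such that, for every sufficiently large integer $n$, some real function $G$ supported in $\mathbb D$ satisfies*
$$\|G\|_\infty\le n^{C_0},\qquad \int G\ge n^{-C_0},\qquad \Delta_1(G)\le n^{C_0}2^{-n}.$$

We cut a smooth sinogram into bumps, called atoms, and replace each by an integer-valued pattern of stripes. The edges of these stripes must be sharpened without focusing. We alternate between two ways of doing this, governed by a large integer $H$.

1. A *light* atom has edges of height one. At each scale we cancel their focusing by a correction of height $H$ on a fraction $1/H$ of the angles. Only the streaks familiar from angular undersampling [9] remain, and we show that they are bounded. The corrections become heavy atoms.
2. A *heavy* atom has edges of height $H$. At each scale we displace them randomly by a fraction $1/H$ of that scale, which prevents focusing. The resulting errors have height independent of $H$ and become light atoms.

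Two steps multiply the expected total size of the atoms by $n^{O(1)}/H$. A polynomially large $H$ therefore gives a contraction. The repeated transfer of errors to finer scales is in the spirit of convex integration [10]. The estimate for displaced edges uses Berman's idea of local nondeterminism [11].

Random translates of $G$ then approximate a prescribed profile. A final rounding step makes the $L$ measured projections exact multiples of $\lambda$.

## 3 Ambiguity theory

Let $\mathcal H$ be the set of real 1-Lipschitz functions on $\mathbb R^2$ that vanish outside $\mathbb D$. Throughout, $C$ denotes an absolute constant that may change between occurrences. The proof of our main theorem is in Appendix B.

**Theorem 3.1.** *There are absolute constants $c,\lambda_0>0$ such that the following hold for all $0<\lambda\le\lambda_0$ and $h\in\mathcal H$.*

*(a) If $2\le L\le\exp(\lambda^{-c})$, there is a ghost $f$ with $\|f-h\|_\infty\le\lambda^{1/4}$.*

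*(b) There is a real $F$ supported in $\mathbb D$ with $\|F-h\|_\infty\le\lambda^{1/4}$ and $\Delta_\lambda(F)\le\lambda\exp(-\lambda^{-c})$.*

For example, take $d=\frac12\mathbf 1_{\mathbb D}$ and $h=\frac14(1-|p|)_+$. Both $d$ and $d+h$ have isotropic total variation below $4$, and they are a fixed distance apart. By (a), a perturbation of $d+h$ of size $\lambda^{1/4}$ has exactly the same data as $d$. No algorithm can be accurate on both. By (b), measuring all angles does not help if each exit wave may carry an $L^1$ error of $2\pi\exp(-\lambda^{-c})$.

The next theorem gives a converse, together with a matching construction in $L^2$. Part (a) quantifies the fact that integer-valued $H^{1/2}$ functions are constant [12]. The logarithmic cost of a transition in this norm also appears in [13].

**Theorem 3.2.** *Let $0<\lambda\le1/2$ and $L\ge2$.*

*(a) Every ghost satisfies*
$$\Big|\int f\Big|\le\frac1L\sum_{\ell=1}^L\|T_\ell f\|_1\le\frac{C\|f\|_2^2}{\lambda\log L}.$$

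*(b) For every $h\in\mathcal H$ there is a ghost with $\|f-h\|_2\le C\big(\lambda\log(L/\lambda)\big)^{1/3}$.*

Let $\mathcal E_\infty(\lambda,L)$ be the supremum of $\frac1\pi|\int f|$ over ghosts with $|f|\le1$. This is the largest difference in filling fraction $\frac1\pi\int d$ between two objects with the same exit waves, since such a ghost is the difference of its positive and negative parts. Define $\mathcal E_2$ in the same way under the constraint $\|f\|_2^2\le\pi$. Both quantities are at most one.

**Corollary 3.3.** *For $\lambda\le\min(\lambda_0,1/2)$,*
$$\mathcal E_\infty\ge1-8\lambda^{1/8}\ \text{ if }\ 2\le L\le\exp(\lambda^{-c}),\qquad \mathcal E_\infty\le\mathcal E_2\le\frac{C}{\lambda\log L}\ \text{ for all }L\ge2.$$
*As $\lambda\to0$, we have $\mathcal E_2\to1$ if $\lambda\log L\to0$, and $\mathcal E_2\to0$ if $\lambda\log L\to\infty$.*

Both results are proved in Appendix C. The bound on $\mathcal E_\infty$ persists for objects made of one non-absorbing material and vacuum. Indeed, by [14], for any measurable $0\le d\le1$ on $\mathbb D$ and any finite set of directions, the indicator of some measurable subset of $\mathbb D$ has the same projections as $d$.

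## A Proof of Proposition 2.1

### A.1 Conventions and cutoffs.

Throughout, $n$ is large and
$$\sigma_j=2^{-j}n^{-3},\qquad 0\le j\le n.$$
The integer $H\ge n^3$ is chosen in Section A.5. **Until then, no constant $C$ or $O(1)$ depends on $H$.**

Call a $C^\infty$ function $v$ *$\sigma$-smooth* if
$$|\partial^\alpha v|\le n^C(n^C/\sigma)^{|\alpha|}\qquad(|\alpha|\le2n).$$
The product of two such functions is $\sigma$-smooth. So is $\Theta\circ F$, if $\Theta$ is 1-smooth and $|\partial^\alpha F|\le(n^C/\sigma)^{|\alpha|}$ for $1\le|\alpha|\le2n$. This holds because Faà di Bruno's formula has at most $(2n)^{|\alpha|}$ terms. For a kernel $\eta$ we write $\eta_\sigma=\sigma^{-1}\eta(\cdot/\sigma)$.

Following [15], convolve $\mathbf 1_{[-1/2,1/2]}$ with $2n$ copies of a fixed even smooth probability density, rescaled to $[-1/(8n),1/(8n)]$. The result $\chi$ is supported in $[-3/4,3/4]$ and satisfies
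$$0\le\chi\le1,\qquad\sum_{i\in\mathbb Z}\chi(\cdot-i)=1,\qquad\int\chi=1,\qquad|\chi^{(k)}|\le(Cn)^k\quad(k\le2n).$$

We also need a 1-smooth $\phi$, supported in $[-1,1]$, such that
$$\|\phi\|_1\le2,\qquad\int\phi\,Q=Q(0)\quad\text{for polynomials $Q$ of degree at most }2n.$$
Equip these polynomials with the maximum norm on $[-1/2,1/2]$. By Markov's polynomial inequality, differentiation has norm at most $8n^2$. For $a=1/(32n^2)$, the map $Q\mapsto Q*\chi_a$ therefore differs from the identity by at most $e^{1/4}-1<1/2$. By Hahn–Banach, there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation at most $2$, with $\int Q*\chi_a\,d\mu=Q(0)$. Take $\phi=\mu*\chi_a$.

Put $\psi=\phi_{1/2}-\phi$. Its moments vanish through order $2n$. Its first antiderivative $\Psi$ and its $n$-fold antiderivative $\zeta$, taken from $-\infty$, are thus supported in $[-1,1]$. Both are 1-smooth; for instance, $|\zeta^{(k)}|\le2^n\|\psi^{(k)}\|_\infty/n!$.

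Let $\Lambda$ be the Fourier multiplier $|\omega|$ in the variable $s$:
$$\Lambda F(s)=\frac1{2\pi}\int\frac{2F(s)-F(s+a)-F(s-a)}{a^2}\,da.\tag{A.1}$$
Then $\|\Lambda F\|_\infty\le C(\|F\|_\infty+\|F''\|_\infty)$, and $K=\Lambda\Psi$ satisfies
$$|K(s)|+|K'(s)|\le n^{O(1)}(1+s^2)^{-1}.\tag{A.2}$$

### A.2 Atoms and backprojection.

Parametrize the nonvertical line $\{y+tx=s\}$ by $(t,s)$. The integral of $f$ over it is
$$Tf(t,s)=\sqrt{1+t^2}\int f(x,s-tx)\,dx.$$
Compactly supported functions of $(t,s)$ are extended by zero to vertical lines. Identities between functions on lines hold for almost every line in each direction. The norm
$$\|v\|_*=\sup_t\int|v(t,s)|\,ds$$
bounds the $L^1$ norm over the lines in any one direction. Filtered backprojection is
$$\mathcal Bv(x,y)=\frac1{2\pi}\int w(t)\,\Lambda v(t,y+tx)\,dt,\qquad w(t)=(1+t^2)^{-1/2}.\tag{A.3}$$

A *unit atom* is a real smooth $u$ supported in $[-1,1]^2$ with $|\partial^\alpha u|\le n^{2|\alpha|}$ for $|\alpha|\le2n$. A *light atom* with center $(t_0,s_0)$, size $r\le1$ and slope $\tau$ is a unit atom in the local coordinates defined by
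$$t=t_0+r\tilde t,\qquad s=s_0+\tau r\tilde t+r\tilde s.$$
A *heavy atom* is $H$ times a light atom. This exact normalization keeps constants from growing under iteration.

The corresponding local coordinates of a point are
$$\tilde x=x-\tau,\qquad\tilde y=(y+t_0x-s_0)/r.$$
By substitution, (A.3) keeps its form in local coordinates, with weight $w(t_0+r\tilde t)$. We still call this weight $w$. It satisfies $|w|\le1$, and it is 1-smooth uniformly in $t_0,r$ by Cauchy's estimates on the strip $|\operatorname{Im}t|\le1/2$. Passing from local to original coordinates multiplies both $\|v\|_*$ and $\|f\|_1$ by $r$. When such coordinate changes are composed, sizes multiply and slopes add.

**Lemma A.1.** *Let $v$ be compactly supported and $\sigma$-smooth, with $\sigma\le1$, and let $|\tau|\le n^{O(1)}$. For any sufficiently large constant $C'$, the function $v$ is a finite sum of light atoms of slope $\tau$ and size $r=\sigma n^{-C'}$. Their centers are within $\sigma$ of $\operatorname{supp}v$ in the maximum norm. Each square of side $\sigma$ contains $n^{O(1)}$ centers, counted with multiplicity.*

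*Proof.* Use the coordinates $(t,s)=(r\tilde t,\tau r\tilde t+r\tilde s)$. For large $C'$ we have $r(1+|\tau|)\le\sigma$, and all derivatives of $v$ of order at most $2n$ in these coordinates are bounded by $n^C$. Multiply $v$ by $\chi(\tilde t-i)\chi(\tilde s-i')$ for $i,i'\in\mathbb Z$. The pieces have derivatives at most $n^C(1+Cn)^{|\alpha|}\le n^Cn^{2|\alpha|}$. Divide each nonzero piece into $\lceil n^C\rceil$ equal parts. A square of side $\sigma$ contains at most $(1+\sigma/r)^2$ distinct centers. ∎

**Lemma A.2.** *In the local coordinates of an atom, let $v=\sum_{j<n}\sigma_j^n\partial_s^nV_j$, where $V_j$ is $\sigma_j$-smooth and supported in $[-1,1]\times[-2,2]$. Then $\mathcal Bv$ is integrable, has integral zero, and satisfies $T\mathcal Bv=v$. There is an integer $D=n^{O(1)}$, depending only on $n$ and the smoothness constant, such that in local coordinates*
$$\int_{\mathbb R^2\setminus[-D,D]^2}|\mathcal Bv|\le D^22^{-n}.$$

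*Proof.* Drop the tildes and let $M=\max(|x|,|y|)\ge8$.

Suppose first that $|x|\ge M/2$. Along the line $s=y+tx$, the operator $\partial_t+x\partial_s$ is a total derivative. Hence
$$\mathcal B(\sigma_j^n\partial_s^nV_j)(x,y)=\frac{(-\sigma_j/x)^n}{2\pi}\int\Lambda\partial_t^n(wV_j)(t,y+tx)\,dt.$$
Its absolute value is at most $(2\sigma_j/M)^nn^C(n^C/\sigma_j)^{n+2}$, and $\sigma_j^{-2}\le4^nn^6$.

If $|x|<M/2$, then for $|t|\le1$ the point $y+tx$ is at distance at least $M/4$ from $[-2,2]$. Differentiating the kernel in (A.1) gives the bound $n^C(n+1)!\,(4/M)^{n+2}$.

In both cases, summing over $j$ gives $|\mathcal Bv|\le(n^{C''}/M)^n$ for a constant integer $C''\ge1$. Take $D=2n^{C''}$ and integrate over $M>D$. Since $\mathcal Bv$ is bounded, it is integrable.

In the original coordinates, $\mathcal Bv$ is the inverse Fourier transform of the function
$$\Phi(t\omega,\omega)=w(t)\widehat v(t,\omega)\quad(\omega\ne0),\qquad\Phi(\xi,0)=0,$$
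where the hat refers to $s$. This function is integrable, and it is continuous because $\widehat v(t,0)=0$. It is therefore the Fourier transform of $\mathcal Bv$ everywhere. The Fourier slice theorem gives the remaining claims. ∎

### A.3 From an atom to integer stripes.

Let $u$ be a unit atom and $P\ge4n^2$ an integer. Define
$$z(t,s)=\lfloor Ps+u(t,s)\rfloor-\lfloor Ps\rfloor,\qquad z_j=z*\phi_{\sigma_j},\qquad v_j=z_{j+1}-z_j,$$
with convolution in $s$. The function $z$ is integer-valued and supported in $[-1,1]^2$.

**Lemma A.3.** *For a suitable $P=n^{O(1)}$, independent of $u$, we have*
$$z=\sum_\beta\pm\mathbf 1\{s\ge\beta(t)\},\qquad\|u-z_0\|_*+\|z-z_n\|_*\le n^{O(1)}2^{-n}.$$
*The sum runs over $4P+2$ smooth functions $\beta$, called edges, with $|\beta|\le1$, $|\beta'|\le1/3$ and $|\beta^{(k)}|\le n^{Ck}$ for $1\le k\le2n$.*

*Proof.* Since $|u_s|/P\le1/4$, the map $s\mapsto y=s+u(t,s)/P$ has a smooth increasing inverse $s=\Gamma(t,y)$. We have $|\Gamma_t|\le1/3$, and $\Gamma(t,y)=y$ for $|y|\ge1$. The edges are $\Gamma(t,m/P)$ with sign $+$ and the constants $m/P$ with sign $-$, for integers $|m|\le P$.

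Put $J=(1+u_s/P)^{-1}$. The partial derivatives in the coordinates $(t,y)$ are the vector fields $\partial_t-J(u_t/P)\partial_s$ and $J\partial_s$. Their coefficients have derivatives of order $k<2n$ bounded by $n^{C(k+1)}$. Applying $k$ of these fields to the function $s$ gives at most $2^kk!$ terms. Each term is a product of $k$ differentiated coefficients, of total order less than $k$. Thus
$$|\partial^\alpha\Gamma|\le n^{C|\alpha|}\qquad(1\le|\alpha|\le2n),$$
with $C$ independent of $P$.

Each edge contributes $O(\sigma_n)$ to $\|z-z_n\|_*$. Taylor's theorem gives
$$|u-u*\phi_{\sigma_0}|\le2(n^2\sigma_0)^n=2n^{-n}.$$
With $S(y)=y-\lfloor y\rfloor-\frac12$, we have $u-z=S(Ps+u)-S(Ps)$. The convolution of the first term with $\phi_{\sigma_0}$ equals
$$\int S(Py)\,\phi_{\sigma_0}(s-\Gamma(t,y))\,\Gamma_y(t,y)\,dy.$$
The factor multiplying $S(Py)$ is supported in an interval of length at most one. Its $n$th derivative is at most $n^{Cn}$, with $C$ independent of $P$. The mean-zero periodic antiderivatives of $S$ of all orders are bounded by one. Integrating by parts $n$ times therefore bounds the integral by $(n^C/P)^n$. The term $S(Ps)$ is the case $u=0$.

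Choose $P=n^{O(1)}$ so that this bound is at most $n^{-n}$. Since $u-z_0$ vanishes for $|s|\ge2$, the lemma follows. ∎

If $\eta$ is 1-smooth and supported in $[-1,1]$, and $\Theta(s)=\int_{-\infty}^s\eta$, then
$$z*\eta_{\sigma_j}=\sum_\beta\pm\Theta\Big(\frac{s-\beta(t)}{\sigma_j}\Big)\tag{A.4}$$
is $\sigma_j$-smooth. In particular,
$$v_j=\sum_\beta\pm\Psi\Big(\frac{s-\beta(t)}{\sigma_j}\Big)=\sigma_j^n\partial_s^n(z*\zeta_{\sigma_j}).\tag{A.5}$$

### A.4 One step of the construction.

Given $D$, say that a point *sees* an atom if its local coordinate satisfies $|\tilde y|\le13Dn$.

**Lemma A.4.** *There are integers $D,A=n^{O(1)}$, independent of $H$, and a number $B=n^{O(1)}H^2$ with the following property. Every light or heavy atom $u$ of size $r$ and slope $\tau$ has a decomposition*
$$u=(\text{integer-valued function})+T(f'+f'')+\varepsilon+\sum u'.$$
*The finitely many children $u'$ are atoms of the opposite type, with slope $\tau+3D$ and size at most $r$. Moreover:*

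1. *$|f'|\le B$, and $f'$ vanishes unless $|\tilde x|,|\tilde y|\le D$.*
2. *$\int(f'+f'')=0$ and $\|f''\|_1+\|\varepsilon\|_*\le rB2^{-n}$.*
3. *The sizes of the children sum to at most $Ar$.*
4. *A point with $2\le\tilde x\le6Dn$ sees at most $A$ children, and it sees none unless it sees $u$.*

*For a light atom the decomposition is random, with finitely many outcomes. In that case the expected sum in 3 is at most $Ar/H$, and for each fixed point the expected count in 4 is at most $A/H$.*

*Proof.* We work in local coordinates and drop the tildes.

*Light atoms.* Choose $\xi$ uniformly from $\{1,\dots,H\}$ and set
$$a_j(t)=H\sum_{i\equiv\xi\ (\mathrm{mod}\ H)}\chi(t/\sigma_j-i).$$
This function has period $H\sigma_j$ and mean one, and $a_j/H$ is $\sigma_j$-smooth. Telescoping gives
$$u=z+v+\varepsilon+\sum_{j<n}R_j,$$
where
$$v=-\sum_{j<n}(1-a_j)v_j,\qquad R_j=-a_jv_j,\qquad\varepsilon=(u-z_0)+(z_n-z).$$
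Each $R_j/H$ is $\sigma_j$-smooth. By (A.5), Lemma A.2 applies to $v/H$.

We claim that
$$\|\mathcal Bv\|_\infty\le n^{O(1)}H.\tag{A.6}$$
It suffices to bound, for each $j$ and each edge, the integral
$$\int_{-1}^1(1-a_j(t))\,w(t)\,\sigma_j^{-1}K(\gamma(t)/\sigma_j)\,dt,\qquad\gamma(t)=y+tx-\beta(t).$$
Split $[-1,1]$ into $n^{O(1)}$ intervals, on each of which $\beta$ is within $n^{-n}$ of a Taylor polynomial of degree less than $n$. Replacing $\beta$ by these polynomials changes the integral by at most $CH\sigma_j^{-2}\|K'\|_\infty n^{-n}\le H$.

On each interval, $\gamma$ now has at most $n$ monotone pieces. Hence $K(\gamma/\sigma_j)$ has total variation at most $n\|K'\|_1$ there. The function $1-a_j$ has an antiderivative bounded by $2H\sigma_j$. Integration by parts on each interval, together with (A.2), proves (A.6).

*Heavy atoms.* Write the atom as $Hu$, where $u$ is a unit atom. Let $\xi_{j,i}$ be independent and uniform on $[-1,1]$, and put
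$$X_j(t)=\frac{\sigma_j}H\sum_i\xi_{j,i}\chi(t/\sigma_j-i),\qquad W_j=\sum_{i<j}X_i.$$
For $W=W_j+\vartheta X_j$ with $0\le\vartheta\le1$ and $j<n$, we have
$$|W|\le\frac{2\sigma_0}H,\qquad|W^{(k)}|\le\frac{2n}H\sigma_j(Cn/\sigma_j)^k\quad(1\le k\le2n).$$
In particular $|W'|\le1/2$. Write $F^W(t,s)=F(t,s-W(t))$. The functions (A.4) remain $\sigma_j$-smooth after this displacement. Telescoping gives
$$Hu=Hz^{W_n}+v+\varepsilon+\sum_{j<n}R_j,$$
where
$$v=-H\sum_{j<n}v_j^{W_{j+1}},\qquad R_j=H\big(z_j^{W_j}-z_j^{W_{j+1}}\big),\qquad\varepsilon=H(u-z_0)+H(z_n-z)^{W_n}.$$
Again Lemma A.2 applies to $v/H$, for every outcome. Fix one $D$ that serves both types of atoms. The identity
$$R_j=\frac{HX_j}{\sigma_j}\sum_\beta\pm\int_0^1\phi\Big(\frac{s-\beta-W_j-\vartheta X_j}{\sigma_j}\Big)d\vartheta$$
shows that $R_j$ itself is $\sigma_j$-smooth, with no factor of $H$.

To bound $\mathcal Bv$, fix $(x,y)$, $j$ and an edge. With $\gamma$ as above, set
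$$k(t)=\sigma_j^{-1}\Big|K\Big(\frac{\gamma(t)-W_{j+1}(t)}{\sigma_j}\Big)\Big|,\qquad Y=\int_{-1}^1k(t)\,dt.$$
Consider $-1=t_0<t_1<\dots<t_q\le1$, and let $\delta=t_q-t_{q-1}$.

If $\delta\ge2\sigma_j$, choose the least $i\le j$ with $2\sigma_i\le\delta$. Then $\sigma_i\ge\delta/(2n^3)$. One of the bumps in $X_i$ has value at least $1/2$ at $t_q$, and it vanishes at all earlier points. Condition on every random coefficient except the one multiplying this bump. Then $W_{j+1}(t_q)$ is uniform on an interval of length at least $\sigma_i/H$, so the conditional mean of $k(t_q)$ is at most $H\|K\|_1/\sigma_i$.

If $\delta<2\sigma_j$, use $k\le\|K\|_\infty/\sigma_j$. In both cases,
$$\mathbb E\prod_{m=1}^qk(t_m)\le\frac{n^{O(1)}H}{\max(\delta,\sigma_j)}\ \mathbb E\prod_{m=1}^{q-1}k(t_m).$$
Integrate successively over the ordered points. Since $\log(2/\sigma_j)=O(n)$, this gives
$$\mathbb EY^n\le n!\,(n^{O(1)}H)^n.$$
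By Minkowski's inequality, there is a $B_1=n^{O(1)}H^2$ with $\mathbb E|\mathcal Bv(x,y)|^n\le(B_1/2)^n$ at every point. Consequently
$$\mathbb E\int_{[-D,D]^2}|\mathcal Bv|\,\mathbf 1\{|\mathcal Bv|>B_1\}\le4D^2B_12^{-n}.$$
Fix an outcome for which the integral obeys this bound. The heavy decomposition is now deterministic.

*Properties 1 and 2.* Take $B_1$ to exceed the bound in (A.6) as well. For either type of atom, let $f'$ be the restriction of $\mathcal Bv$ to the part of $[-D,D]^2$ where $|\mathcal Bv|\le B_1$, and let $f''=\mathcal Bv-f'$. Lemmas A.2 and A.3 and the estimates above give properties 1 and 2 for a suitable $B=n^{O(1)}H^2$.

*The children.* Apply Lemma A.1 to $R_j/H$ in the light case and to $R_j$ in the heavy case. Use slope $3D$ and size $r_j=\sigma_jn^{-C'}$, with $13Dnr_j\le\sigma_j$. This writes $R_j$ as a sum of atoms of the opposite type.

The support of $R_j$ lies in $|t|\le1$, within vertical distance $2\sigma_j$ of $4P+2$ graphs of 1-Lipschitz functions $\beta^*$. These functions are $\beta$ in the light case and $\beta+W_j$ in the heavy case. So the center $(t_1,s_1)$ of each child at level $j$ satisfies
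$$|t_1|,|s_1|\le2,\qquad|s_1-\beta^*(t_1)|\le4\sigma_j\quad\text{for some }\beta^*.\tag{A.7}$$
It follows that any $t$-interval of length $O(\sigma_j)$ contains the first coordinates of $n^{O(1)}$ such centers. Level $j$ thus has at most $n^{O(1)}/\sigma_j$ children, which proves property 3.

Suppose that a point with $2\le x\le6Dn$ sees one of them. Then $|y+t_1x-s_1|\le\sigma_j$. This gives $|y|\le12Dn+3\le13Dn$, so the point sees the parent. By (A.7) it also gives
$$|y+t_1x-\beta^*(t_1)|\le5\sigma_j.$$
The function $y+tx-\beta^*(t)$ has derivative at least one, so $t_1$ is within $5\sigma_j$ of its unique zero $t^*$. This leaves $n^{O(1)}$ children for each $j$ and $\beta^*$, and proves property 4.

In the light case, each child also has $|t_1-i\sigma_j|\le2\sigma_j$ for some $i\equiv\xi\pmod H$. A given $i$ is selected with probability $1/H$ and accounts for $n^{O(1)}$ children. For property 3, there are $O(1/\sigma_j)$ relevant values of $i$ at level $j$. For property 4, only those with $|i\sigma_j-t^*|\le7\sigma_j$ matter, and $t^*$ does not depend on $\xi$. Both expectation bounds follow, with $A=n^{O(1)}$. ∎

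### A.5 Iteration.

Enlarge $A$ so that $A\ge n^3$, and fix
$$H=2A^2.$$
Now $B=n^{O(1)}$. Start from a light atom $u$ with slope zero and center in $[-4,4]^2$. Apply Lemma A.4 to generations $0,\dots,2n-1$, using independent random choices. Generation $k$ has slope $3Dk$, and it is light when $k$ is even. If $\Sigma_k$ is its total size, then
$$\mathbb E\Sigma_{2k}\le2^{-k},\qquad\mathbb E\Sigma_{2k+1}\le2^{-k}.\tag{A.8}$$

Let $F'$ be the sum of all the functions $f'$, and fix a point $(x,y)$. At most one generation $k<2n$ satisfies $|x-3Dk|\le D$. If none does, then $F'(x,y)=0$. Otherwise, let $Z_i$ be the number of atoms in generation $i$ that the point sees. Then $|F'(x,y)|\le BZ_k$.

For $i<k$ we have $2D\le x-3Di\le6Dn$, so property 4 applies to all earlier generations. In particular, $F'(x,y)=0$ unless the point sees $u$. Hence $F'$ is supported in a fixed disc of radius $n^{O(1)}$.

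Let $i$ be even, with $i+2\le k$. Given generation $i$, the count $Z_{i+2}$ is a sum of $Z_i$ independent variables. Each takes values in $[0,A^2]$ and has mean at most $A^2/H=1/2$. Since $e^a\le1+2a$ on $[0,1]$,
$$\mathbb E\exp(Z_{i+2}/A^2)\le\mathbb E\exp(Z_i/A^2)\le\dots\le e.$$
For odd $k$ we also have $Z_k\le AZ_{k-1}$. So in all cases
$$\mathbb E\exp\big(|F'(x,y)|/(A^3B)\big)\le e.$$
Let $F_u$ be $F'$ truncated at the levels $\pm nA^3B$. The inequality $(a-n)_+\le e^{a-n}$ gives $\mathbb E\|F'-F_u\|_1\le n^{O(1)}e^{-n}$.

A light atom of size $r$ has $\|\cdot\|_*\le2r$. By (A.8), the total error
$$\mathcal R=\|F'-F_u\|_1+\sum\big(\|f''\|_1+\|\varepsilon\|_*\big)+2\Sigma_{2n}$$
has expectation at most $n^{O(1)}2^{-n}$. Fix an outcome that obeys this bound. Then $F_u$ has height and support radius $n^{O(1)}$, and $|\int F_u|\le\mathcal R$. In every direction, $u-TF_u$ is within $\mathcal R$ in $L^1$ of an integer-valued function.

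Finally, let $f_0(x,y)=\chi(x)\chi(y)$, which has mass one, and let $\vartheta(t)=\sum_{|i|\le1}\chi(t-i)$. The function $\vartheta Tf_0$ is 1-smooth and supported in $[-3,3]^2$. The same holds for the remainder $(1-\vartheta)Tf_0$ after exchanging $x$ and $y$. Indeed, this exchange replaces $t$ by $1/t$, and $1-\vartheta(1/t)$ equals one for $|t|\le1/2$ and zero for $|t|\ge1$.

By Lemma A.1, $Tf_0$ is a sum of $n^{O(1)}$ atoms of the kind just treated, in one of these two coordinate systems. Put $G_0=f_0-\sum_uF_u$. It has height $n^{O(1)}$, mass at least $1/2$, and defect $\Delta_1(G_0)\le n^{O(1)}2^{-n}$. It is supported in a disc of radius $R=n^{O(1)}$ about the origin, with $R\ge1$. The function $G(p)=RG_0(Rp)$ satisfies $T_\theta G(s)=T_\theta G_0(Rs)$ and proves the proposition. ∎

## B Proof of Theorem 3.1

### B.1 From small defect to an exact ghost.

**Lemma B.1.** *Let $0<\rho\le1/4$. Let $F$ be a finite real linear combination of indicators of squares, supported in $|p|\le1-\rho$, with $\Delta_\lambda(F)\le\lambda\rho/(4L^2)$. Then some ghost $f$ satisfies $\|f-F\|_\infty\le7\lambda/\rho$.*

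*Proof.* After dividing by $\lambda$, we may assume $\lambda=1$. Put $\Delta=\rho/(4L^2)$. We successively construct corrections $f_\ell$ and smooth functions $\mu_\ell:\mathbb R\to[0,2]$ with $\int\mu_\ell\le3\Delta$.

At step $\ell$, write $p=s\nu_{\theta_\ell}+t\nu_{\theta_\ell}^\perp$ and set
$$S_\ell(p)=\sum_{m<\ell}\mu_m(p\cdot\nu_{\theta_m}).$$
Since $|\sin(\theta_m-\theta_\ell)|\ge2/L$, we have $\int S_\ell\,dt\le3\Delta L^2/2<\rho/2$ for every $s$. Fix a smooth probability density $\kappa\le1/\rho$ supported in $[-\rho,\rho]$. Then $\int\kappa e^{-S_\ell}dt\ge1/2$. The smooth weight
$$\eta(s,t)=\frac{\kappa(t)e^{-S_\ell}}{\int\kappa e^{-S_\ell}\,dt}$$
therefore satisfies $\int\eta\,dt=1$ and $0\le\eta\le2e^{-S_\ell}/\rho$.

Let $q$ be the fractional part of $T_\ell F$. It is piecewise linear, with finitely many pieces. Partition $[-1+\rho,1-\rho]$ into intervals of length at most $a$. On each of them, some finite union of intervals has an indicator with the same moments as $q$ of orders less than $L$.

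This is classical [16], and we recall the argument. Among functions with values in $[0,1]$ and these moments, weak-* compactness gives one that maximizes the $L$th moment. Its moment vector lies on the boundary of the convex set of all moment vectors of such $[0,1]$-valued functions. A supporting hyperplane shows that it equals $\mathbf 1\{Q>0\}$ almost everywhere for a nonzero polynomial $Q$.

Let $\Omega$ be the union of these sets and put $\delta=\mathbf 1_\Omega-q$. Then $T_\ell F+\delta$ is integer-valued. As $a\to0$, we have $\mathbf 1_\Omega\to q$ weakly, so
$$\int|\delta|=\int\big(q+\mathbf 1_\Omega(1-2q)\big)\longrightarrow2\int q(1-q)\le2\Delta.$$
For small $a$, the piecewise continuous function $|\delta|\le1$ thus has a smooth majorant $\mu_\ell\le2$ with integral at most $3\Delta$.

Let $U$ be the $(L-1)$-fold antiderivative of $\delta$, taken from $-\infty$. By the moment conditions, $U$ is supported in $[-1+\rho,1-\rho]$ and $|U^{(k)}|\le a^{L-1-k}$ for $k\le L-1$. For $m\ne\ell$, let $\partial_s+c_m\partial_t$ be the suitably normalized derivative along the rays of angle $\theta_m$. Define
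$$f_\ell=\prod_{m\ne\ell}(\partial_s+c_m\partial_t)\big(U(s)\eta(s,t)\big).$$
This function is supported in $\mathbb D$. Integration along rays gives $T_mf_\ell=0$ for $m\ne\ell$, and $T_\ell f_\ell=\delta$. By the product rule, $f_\ell-\delta\eta\to0$ uniformly as $a\to0$, because $\eta$ does not depend on $a$. Choose $a$ so that this difference is at most $1/L$.

Then $f=F+\sum_\ell f_\ell$ is a ghost. Since $\mu\le3(1-e^{-\mu})$ on $[0,2]$,
$$\sum_\ell|f_\ell|\le1+\frac6\rho\sum_\ell\big(e^{-S_\ell}-e^{-S_{\ell+1}}\big)\le\frac7\rho.\qquad∎$$

### B.2 Random translates.

Let $h\in\mathcal H$ and $0<\rho\le1/4$. Put $h_1=\operatorname{sgn}(h)(|h|-3\rho)_+$. This function is 1-Lipschitz, bounded by one, and supported in $|p|\le1-3\rho$. Also $\|h-h_1\|_\infty\le3\rho$.

Let $G$ be any bounded real function supported in $\mathbb D$ with mass $m>0$. The rescaled function $G^\rho(p)=(\lambda/\rho)G(p/\rho)$ has mass $\lambda\rho m$ and defect $\Delta_\lambda(G^\rho)=\lambda\rho\Delta_1(G)$. Take a Poisson process $\Pi$ with intensity $|h_1|/(\lambda\rho m)$, and set
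$$F_0(p)=\sum_{q\in\Pi}\operatorname{sgn}(h_1(q))\,G^\rho(p-q).$$
This function is supported in $|p|\le1-2\rho$. Its mean is $h_1*G^\rho/(\lambda\rho m)$, and its variance is $|h_1|*(G^\rho)^2/(\lambda\rho m)$. Hence, at every point,
$$|\mathbb EF_0-h_1|\le\frac{\rho\|G\|_1}m,\qquad\operatorname{Var}F_0\le\frac{\lambda\|G\|_2^2}{\rho m}.\tag{B.1}$$
Subadditivity gives
$$\Delta_\lambda(F_0)\le\Xi:=\#\Pi\cdot\lambda\rho\Delta_1(G),\qquad\mathbb E\,\Xi\le\frac{\pi\Delta_1(G)}m.\tag{B.2}$$

### B.3 Choice of parameters.

Fix $c>0$ with $2c(2C_0+1)<1/12$. For small $\lambda$, put
$$n=\lceil\lambda^{-2c}\rceil,\qquad\rho=\lambda^{1/3},\qquad B=\pi n^{2C_0},$$
and take $G$ from Proposition 2.1. By (B.1), both the bias and the standard deviation of $F_0$ are at most $\rho B$. Each summand is also bounded by $\rho B$. The exponential formula for Poisson sums, with $e^a-1-a\le a^2$ for $|a|\le1$, yields
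$$\mathbb E\exp\big(|F_0(p)-h_1(p)|/(\rho B)\big)\le2e^2.$$

Let $F_1(p)$ be the point of $[h_1(p)-n\rho B,\ h_1(p)+n\rho B]$ nearest to $F_0(p)$. Then $F_1$ is supported in $|p|\le1-2\rho$, and $\mathbb E\|F_1-F_0\|_1\le CBe^{-n}$. Together with (B.2), this gives an outcome with $\Delta_\lambda(F_1)\le CB2^{-n}$.

Average $F_1$ over the cells of a sufficiently fine square grid. This changes it arbitrarily little in $L^1$. Since $h_1$ is Lipschitz, the result $F$ is supported in $|p|\le1-\rho$ and satisfies
$$\|F-h\|_\infty\le(nB+4)\rho,\qquad\Delta_\lambda(F)\le2^{-n/2}.$$
For all sufficiently small $\lambda$, our choice of $c$ ensures that
$$(nB+11)\rho\le\lambda^{1/4},\qquad2^{-n/2}\le\frac{\lambda\rho}4\exp(-2\lambda^{-c}).$$
This proves (b). If $L\le\exp(\lambda^{-c})$, then Lemma B.1 applies and changes $F$ by at most $7\lambda/\rho\le7\rho$. This proves (a). ∎

## C Proof of Theorem 3.2 and Corollary 3.3

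*Theorem 3.2(a).* The first inequality holds because each projection has integral $\int f$.

Let $g=T_\ell f$. It is supported in $[-1,1]$ and takes values in $\lambda\mathbb Z$. For $0<a\le1$, put $k=\lceil2/a\rceil\le3/a$. Then
$$2\|g\|_1=\|g(\cdot+ka)-g\|_1\le\frac3a\|g(\cdot+a)-g\|_1\le\frac3{a\lambda}\|g(\cdot+a)-g\|_2^2.$$
Integrate against $da/a$ over $[1/L,1]$. Plancherel's theorem and the Fourier slice theorem give
$$\lambda\log L\,\|T_\ell f\|_1\le C\int\min(|\omega|,L)\,|\widehat f(\omega\nu_{\theta_\ell})|^2\,d\omega.\tag{C.1}$$
For $Q(\theta)=|\widehat f(\omega\nu_\theta)|^2$, we have
$$\frac\pi L\sum_\ell Q(\theta_\ell)\le\int_0^\pi\Big(Q+\frac\pi L|Q'|\Big)d\theta,\qquad|Q'|\le2|\omega|\,|\widehat f|\,|\nabla\widehat f|.$$
In polar coordinates, the average of the right side of (C.1) over $\ell$ is therefore at most
$$C\int_{\mathbb R^2}\big(|\widehat f|^2+|\widehat f|\,|\nabla\widehat f|\big).$$
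Since $f$ is supported in $\mathbb D$, we have $\|\nabla\widehat f\|_2\le\|\widehat f\|_2$. The integral is thus at most $C\|f\|_2^2$. ∎

*Theorem 3.2(b).* Put $\rho=(\lambda\log(L/\lambda))^{1/3}$, so that $\rho\ge\lambda^{1/3}$. If $\rho>1/4$, take $f=0$. Otherwise let $M=100L^2/\lambda^2$ and $G=\min(G_\circ,M)$, with $G_\circ$ from (1.1). The set $\{G_\circ>a\}$ has area at most $1/(\pi a^2)$. Hence
$$\tfrac12\le m=\|G\|_1\le1,\qquad\|G\|_2^2\le C\log M,\qquad\Delta_1(G)\le1/M.$$
By (B.1), $\mathbb E\|F_0-h\|_2^2\le C\rho^2$. By (B.2) and Markov's inequality, some outcome satisfies both
$$\|F_0-h\|_2\le C\rho,\qquad\Delta_\lambda(F_0)\le\frac{6\pi}M<\frac{\lambda\rho}{4L^2}.$$
Average over a sufficiently fine grid and apply Lemma B.1. These steps add at most $C\rho$ to the $L^2$ error. ∎

*Corollary 3.3.* The upper bounds follow from Theorem 3.2(a). For an integer $k\ge1$, define $h_k\in\mathcal H$ by
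$$kh_k(p)=\min\{1-1/k,\ k(1-|p|)_+\}.$$
Then $\int kh_k\ge\pi(1-3/k)$.

Take $k=\lfloor\lambda^{-1/8}\rfloor$, and let $f$ be the ghost that Theorem 3.1(a) gives for $h_k$. The ghost $kf$ is uniformly within $1/k$ of $kh_k$. Thus $|kf|\le1$ and
$$\frac1\pi\int kf\ge1-\frac4k\ge1-8\lambda^{1/8}.$$

Finally, let $\lambda\to0$ with $\lambda\log L\to0$. Then $\lambda\log(L/\lambda)\to0$. For fixed $k$, Theorem 3.2(b) gives ghosts $kf$ that converge to $kh_k$ in $L^2$. Since $\|kh_k\|_2^2<\pi$, we obtain $\liminf\mathcal E_2\ge1-3/k$. Letting $k\to\infty$ completes the proof. ∎
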